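# Canonical Semantics and Exact Inference for Recursive Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite relational knowledge base can describe a Bayesian network in which a variable has infinitely many ancestors. Pfeffer and Koller proved that such a knowledge base has at least one model if it is *normal*. We show how to select a canonical model for every acyclic network that unfolds from finitely many object types exchanging finitely many finite-valued variables. This covers their basic language and its extension by inverse statements, normal or not, but not the passing of objects as arguments. The canonical model satisfies every d-separation statement with a finite conditioning set. It is invariant under every symmetry of the network, and its answer to a query depends only on the query variables and their ancestors. For rational parameters, the answers to finite queries are algebraic numbers that can be computed exactly. We also show that the restriction to finite conditioning sets is necessary.

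## 1 Introduction

Relational probabilistic languages attach a local probability model to a class and reuse it for every object of that class. Recursion arises as soon as an object depends on another of the same class, as a person's genes depend on those of the parents. A short knowledge base (KB) then describes an infinite Bayesian network (BN) with no first generation.

A finite BN determines one distribution, and users rely on several of its properties. Independences can be read from the graph. Identical parts of the network behave identically. Adding an unobserved effect does not change the distribution of its causes. An infinite BN may be consistent with many distributions, and an arbitrary choice among them can lose all three properties.

Some languages obtain a unique distribution by excluding infinite chains of active dependencies (Milch et al. 2005; Laskey 2008). Pfeffer and Koller (2000) allow such chains. Their main result, Theorem 3.7, uses compactness to prove that a normal KB has some model, and they ask what happens without normality. Later work in the style of Gibbs measures describes the set of all models and gives sufficient conditions for uniqueness (Singla & Domingos 2007; Deveaux & Fernández 2010). When information flows only toward the root of a tree, a fixed point of a distributional equation yields a stationary model (Aldous & Bandyopadhyay 2005, Lemma 6), but that model can violate independences among the attributes of an object.

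Here we prove that all three properties can be kept at once, with independence understood relative to finite conditioning sets. We assume neither normality, nor uniqueness, nor positivity of the parameters. The result applies to the *recursive networks* of Section 2, which include all acyclic KBs with inverse statements. To our knowledge it is new even for the basic language of Pfeffer and Koller. The method is to add noise until the remote past is forgotten, and then to remove the noise along a real algebraic curve. Every polynomial identity that holds under heavy noise survives to the end of the curve.

Following a path from an easy problem is an established way of selecting a solution. It underlies the tracing procedure for games, analyzed with real algebraic geometry by Schanuel, Simon, and Zame (1991). It also underlies the logit selection for generic games (McKelvey & Palfrey 1995) and self-guided belief propagation (Knoll, Weller, & Pernkopf 2023). We borrow this idea. What we add is a path for every recursive network, however degenerate, whose endpoint preserves polynomial identities and is consistent across different networks.

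## 2 Recursive Networks

A *network* is a countable directed acyclic graph in which each variable $X$ has a finite nonempty range $Val[X]$, a finite parent set $Pa[X]$, and a conditional probability function $CPF_X$. A *basic event* fixes the values of finitely many variables. All measures are probability measures on the $\sigma$-algebra generated by the basic events.

We describe networks in a recursive variant of the object-oriented format of Koller and Pfeffer (1997).

**Definition 2.1:** A *specification* is a finite set of *types*. Each type $\tau$ has:

- finitely many *ports* and *local variables*, each with a finite nonempty range;
- finitely many *slots*, each labeled with a type.

The *sources* of $\tau$ are its ports, its local variables, and the local variables of its slots. Each local variable has a set of sources as parents, and a CPF. Each port of each slot is *bound* to a source of $\tau$ with the same range. One type without ports is the *top type*. ■

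To unfold a specification, start with an object of the top type and recursively fill every slot with a fresh object. The variables are the local variables of the objects in this tree. Each port refers to a variable, found by following bindings toward the top. If the resulting graph is acyclic, we call it a *recursive network*. We discard types that never occur.

In a KB of Pfeffer and Koller, *complex attributes* link one entity to another. *Simple attributes* are finite-valued variables whose parents are named by attribute chains. The entities are the chains of complex attributes that start at a top-level instance. A statement "$A$ inverse-of $B$" imposes the identity $I.A.B=I$, and two chains denote the same entity only when these identities force it.

**Lemma 2.2:** *If a KB, with or without inverse statements, has an acyclic dependency graph, then it defines a recursive network. A specification can be computed from the KB.*

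**Proof:** If $A$ is inverse-of $B$ and $B$ is inverse-of $C$, then $I.A=I.A.B.C=I.C$, so we may merge $A$ and $C$. After all such mergers, two cancellations can overlap only in a word $ABA$, where they give the same result. Each entity therefore has a unique irreducible chain. These chains form a tree, in which following an attribute either appends a letter or deletes the last one.

Let $k\ge1$ bound the number of complex attributes in a parent chain. For each irreducible chain $w$ whose length is a multiple of $k$, form an object holding the variables of the irreducible chains $wu$ with $|u|<k$. Its slots are the irreducible chains $wu$ with $|u|=k$.

A walk of at most $k$ steps from this object ends in the object itself, in one of its slots, in the enclosing object, or in another slot of the enclosing object. Introduce a port for each parent variable of the last two kinds. Such variables are sources of the enclosing object, so the ports can be bound to them. All these data depend only on the last $k$ letters of $w$, or on $w$ being empty. Take this information as the type. ■

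**Example 2.3:** Our running example has one class, complex attributes **Mother** and **Father**, and a binary attribute **Trait**. The value of **Trait** is 1 exactly when **Mother.Trait** and **Father.Trait** are both 0. ■

## 3 Canonical Semantics

We use the local Markov condition as the definition of a model.

**Definition 3.1:** A measure $\mu$ is a *model* of a network if

$$\mu(X=x,\mathbf W=\mathbf w)=CPF_X(x\mid \mathbf w)\,\mu(\mathbf W=\mathbf w)\tag{1}$$

whenever $\mathbf W$ is finite, contains $Pa[X]$, and contains neither $X$ nor a descendant of $X$. ■

This extends the semantics of Pfeffer and Koller. They call a finite set $\mathbf S$ *self-contained* if no directed path leaves it and returns. They require that the distribution of such a set, given its outside parents, be the product of its CPFs. An outside parent of $\mathbf S$ cannot be a descendant of $\mathbf S$, so their requirement follows by applying (1) to the members of $\mathbf S$ in topological order.

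A network is *normal* if every finite set lies in a finite self-contained set. In that case the converse also holds: enclose $\{X\}\cup\mathbf W$ in such a set, merge its outside parents into one root, and use the local Markov property of finite BNs.

A *structural constraint* is a real polynomial in the probabilities of finitely many basic events that is forced to vanish by the graph. Precisely, it must vanish for every BN, with the given ranges and arbitrary CPFs, on a finite induced subgraph containing the variables involved. For example, if finite sets $\mathbf A$ and $\mathbf B$ are d-separated by a finite set $\mathbf Z$, then they are d-separated in every such subgraph, and

$$P(\mathbf a,\mathbf b,\mathbf z)P(\mathbf z)-P(\mathbf a,\mathbf z)P(\mathbf b,\mathbf z)$$

is a structural constraint.

A set of variables is *ancestral* if it contains the parents of its members. Such a set is itself a network. An *isomorphism* of networks is a graph isomorphism, together with bijections between corresponding ranges, that preserves the CPFs.

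**Example 3.2:** In Example 2.3, all people have isomorphic ancestries, and the traits of a mother and a father are d-separated by the empty set. A model that respects both facts must have $P(\text{Trait}=1)=x$, where $x=h(x)$ and $h(x)=(1-x)^2$. Thus $x=(3-\sqrt5)/2$.

Finite approximations with uniformly distributed roots miss this model. They give the iterates of $h$ starting at $1/2$. Since $h(h(x))-x=x(x-1)(x^2-3x+1)$, the even iterates tend to 1 and the odd ones to 0. Each of the two limiting models makes the generations alternate. Their average treats all people alike, but it makes the traits of a mother and a father equal to the same fair bit.

Stationarity alone is not enough either. Take two unrelated binary attributes, each copying its own value from the previous time step. The stationary model in which all variables equal one fair bit correlates two disconnected parts of the graph. ■

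Our main theorem says that these difficulties can always be overcome.

**Theorem 3.3:** *One can assign a measure $\mu_{\mathcal N}$ to every recursive network $\mathcal N$, normal or not, so that the following hold.*

*(a) $\mu_{\mathcal N}$ is a model of $\mathcal N$.*

*(b) $\mu_{\mathcal N}$ satisfies every structural constraint. In particular, sets that are d-separated by a finite set $\mathbf Z$ are independent given $\mathbf Z$.*

*(c) Let $\mathbf U$ and $\mathbf U'$ be ancestral sets in recursive networks $\mathcal N$ and $\mathcal N'$. Every isomorphism from $\mathbf U$ to $\mathbf U'$ carries the marginal of $\mu_{\mathcal N}$ to the marginal of $\mu_{\mathcal N'}$.*

*(d) Let $\mathcal N'$ arise from $\mathcal N$ by replacing $CPF_X$ with $CPF'_X$ for $X$ in a finite set $\mathbf M$. Then $\mathcal N'$ is recursive, and for every assignment $\mathbf w$ to a finite set containing $\mathbf M$ and its parents,*

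$$\mu_{\mathcal N'}(\mathbf w)\prod_{X\in\mathbf M}CPF_X(\mathbf w)=\mu_{\mathcal N}(\mathbf w)\prod_{X\in\mathbf M}CPF'_X(\mathbf w).$$

Here $CPF_X(\mathbf w)$ is the entry selected by $\mathbf w$. We call $\mu_{\mathcal N}$ the *canonical model*.

By (c), the canonical model is invariant under every automorphism of $\mathcal N$. Adding attributes on which no existing attribute depends leaves the existing probabilities unchanged. In a KB without inverse statements, all entities of a class have the same distribution. When the replaced CPFs are positive, (d) is the usual product formula for interventions.

The proof occupies the rest of this section.

### 3.1 Heavy Noise

For a *coupling* $\lambda\in[0,1]$, put

$$CPF^\lambda_X=\lambda\, CPF_X+\frac{1-\lambda}{|Val[X]|}.$$

A *truncation* is a BN on a finite set of variables that uses these CPFs, with all outside parents clamped to fixed values.

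Give each variable independently a random *table* $f_X$, which maps assignments to its parent sources into $Val[X]$. With probability $1-\lambda$ the variable is *cut*, and $f_X$ is a uniformly chosen constant. Otherwise the entries $f_X(\mathbf u)$ are drawn independently from $CPF_X(\cdot\mid\mathbf u)$. Solving the equations $X=f_X(Pa[X])$ in topological order samples a truncation.

Let $d\ge1$ bound the number of parents. The next lemma is a standard backward sampling argument; compare Aldous and Bandyopadhyay (2005, Lemma 14).

**Lemma 3.4:** *For $\lambda<1/d$ there is a measure $\nu_\lambda$ such that truncations on any increasing sequence of sets exhausting the network converge to $\nu_\lambda$ on basic events. The marginal of $\nu_\lambda$ on an ancestral set depends only on the network on that set, and is preserved by isomorphisms.*

**Proof:** For finite $\mathbf S$, let $H(\mathbf S)$ be the smallest set that contains $\mathbf S$ and the parents of each of its own uncut members. Counting backward paths, its expected size is at most $|\mathbf S|\sum_{j\ge0}(\lambda d)^j$, so it is almost surely finite.

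The equations of the variables in $H(\mathbf S)$ determine their values. Hence the full system almost surely has a unique solution. Let $\nu_\lambda$ be its law. A truncation sampled with the same tables agrees with this solution on $\mathbf S$ whenever it contains $H(\mathbf S)$, which proves convergence.

This argument applies to any network with at most $d$ parents per variable. The marginal of a truncation on an ancestral set is a truncation of that set, and the last claim follows. ■

### 3.2 A Finite Fixed-Point Equation

An object can receive values as well as supply them, so a distribution over its variables is not an adequate summary of it. We use a distribution over functions, in the spirit of the response variables of Balke and Pearl (1994).

Let $G_\tau$ be the graph obtained by unfolding an object of type $\tau$, with its ports as parentless nodes. It is acyclic because $\tau$ occurs in $\mathcal N$. A *response* of type $\tau$ maps assignments to the ports to assignments to the local variables. We require that the value of each local variable depend only on ports from which it is reachable in $G_\tau$.

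A *prefix* is a finite nonempty set $T$ of objects that is closed toward the top. Its *frontier* consists of the objects outside $T$ that fill slots of objects in $T$. Assign tables to the variables of $T$ and responses to the frontier objects. This gives one equation for each variable in $T$ or its frontier, and these equations mention no other variables. Every dependence in them corresponds to a directed path of positive length in $\mathcal N$. The system is therefore acyclic and has a unique solution.

The same reasoning applies in $G_\tau$ with the ports held fixed. Tables $\mathbf f$ for the local variables and responses $\mathbf r$ for the slots thus determine the local variables as a function of the ports. This function respects reachability, so it is a response. We denote it by $\Phi_\tau(\mathbf f,\mathbf r)$.

Call a table *possible* if it has positive probability for $0<\lambda<1$. This does not depend on which such $\lambda$ is used. Let $(R_\tau)$ be the smallest family of sets of responses that contains the constant responses and is closed under the maps $\Phi_\tau$ with possible tables. These sets are finite. Let $\Delta$ be the product of the probability simplices on them.

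For $p\in\Delta$, let $F_\lambda(p)_\tau$ be the law of $\Phi_\tau(\mathbf f,\mathbf r)$ when the tables are drawn at coupling $\lambda$ and the slot responses are drawn from $p$, all independently. This is a polynomial in $(\lambda,p)$. It preserves the affine hull of $\Delta$, which we identify with $\mathbb R^m$, and it maps $\Delta$ into itself for $0\le\lambda\le1$.

**Lemma 3.5:**

*(i) $F_0$ is constant.*

*(ii) For $0<\lambda<1$, every fixed point of $F_\lambda$ in $\Delta$ is in the interior of $\Delta$.*

*(iii) For $0\le\lambda\le1$, every fixed point $p\in\Delta$ of $F_\lambda$ defines a measure $\mu_{\lambda,p}$. For each basic event $E$ there is a polynomial $\Pi_E$ such that $\mu_{\lambda,p}(E)=\Pi_E(\lambda,p)$ at all these fixed points.*

*(iv) If $\lambda<1/d$, then $\mu_{\lambda,p}=\nu_\lambda$.*

**Proof:** (i) At $\lambda=0$ all variables are cut, so the output is a uniformly chosen constant response.

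(ii) At a fixed point, each constant response has positive probability, since all local variables may be cut. If the responses $\mathbf r$ have positive probability and the tables $\mathbf f$ are possible, then $\Phi_\tau(\mathbf f,\mathbf r)$ has positive probability. By minimality of $(R_\tau)$, all coordinates of $p$ are positive.

(iii) Given a prefix, draw its tables at coupling $\lambda$ and its frontier responses from $p$, all independently, and solve the equations.

Suppose that $o$ is an object of the prefix, other than the top, whose slots all lie in the frontier. Move $o$ to the frontier and give it the response $\Phi_\tau(\mathbf f,\mathbf r)$ computed from its tables and slots. The old solution satisfies the equations defining this response, at the port values that it assigns to $o$. Its restriction therefore solves the new system, and so is the unique solution of that system. Since $F_\lambda(p)=p$, the new response has law $p_\tau$, and it is independent of the remaining data.

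Any prefix can be reduced to any smaller one by such steps. The distributions for different prefixes are therefore consistent, and Kolmogorov's extension theorem gives $\mu_{\lambda,p}$. Summing over the data of one fixed prefix containing the variables of $E$ gives $\Pi_E$.

(iv) Use the tables of Lemma 3.4. Whenever the prefix contains $H(\mathbf S)$, the two solutions agree on $\mathbf S$. The probability of this tends to 1 as the prefix grows. ■

### 3.3 Removing the Noise

We need the following classical facts (Griffiths 1989; Gross & Harris 1981). An irreducible affine complex algebraic curve $C$ has a *normalization*. This is a compact Riemann surface $\tilde C$ on which the coordinates are meromorphic and which, away from their poles, maps onto $C$. The map is an isomorphism over the smooth points of $C$. Every nonconstant holomorphic map from a connected open subset of $\mathbb C$ into $C$ lifts uniquely to $\tilde C$. If $C$ is invariant under complex conjugation, then conjugation lifts to $\tilde C$, and its fixed set $\tilde C(\mathbb R)$ is a finite disjoint union of real-analytic circles.

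Let $p_0$ be the constant value of $F_0$, and put

$$\Sigma=\{(\lambda,p)\in\mathbb C^{1+m}:F_\lambda(p)=p\}.$$

At $\lambda=0$, the Jacobian of $p-F_\lambda(p)$ with respect to $p$ is the identity. Near $(0,p_0)$, the set $\Sigma$ is therefore the graph of a holomorphic function $q(\lambda)$, which is real for real $\lambda$. Consequently $(0,p_0)$ lies on exactly one irreducible component $C$ of $\Sigma$, and $C$ is a curve that is smooth at this point. Conjugation preserves $\Sigma$ and fixes $(0,p_0)$, so it preserves $C$.

**Lemma 3.6:** *There is a real-analytic path $(\lambda(s),p(s))$, $0\le s\le1$, in $C\cap([0,1]\times\Delta)$ such that $\lambda(0)=0$, $\lambda(1)=1$, and $0<\lambda(s)<1$ for $0<s<1$.*

**Proof:** By Brouwer's theorem, $F_\lambda$ has a fixed point in $\Delta$ for each $\lambda\in[0,1]$. These fixed points tend to $p_0$ as $\lambda\to0$, because $F_\lambda\to F_0$ uniformly on $\Delta$. Hence $q(\lambda)\in\Delta$ for small $\lambda>0$, and this point is interior by Lemma 3.5(ii).

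Let $c_0$ be the unique point of $\tilde C$ over $(0,p_0)$. It belongs to $\tilde C(\mathbb R)$, and $\lambda$ is a local coordinate there. Traverse the circle through $c_0$ by a periodic, regular, real-analytic parameterization $c(s)$, with $c(0)=c_0$ and $\lambda$ initially increasing. Write $(\lambda(s),p(s))$ for the coordinates of $c(s)$.

Call $s$ *good* if $0<\lambda(s)<1$ and $p(s)$ is interior to $\Delta$. The good set is open and contains all small $s>0$. A period of $c$ is not good, so there is a least $s^*>0$ that is not good.

The coordinates are bounded on $(0,s^*)$, so they have no pole at $s^*$. Thus $\lambda(s^*)\in[0,1]$, and $p(s^*)\in\Delta$ is a fixed point of $F_{\lambda(s^*)}$. If $0<\lambda(s^*)<1$, then Lemma 3.5(ii) makes $s^*$ good, a contradiction.

If $\lambda(s^*)=0$, then $p(s^*)=p_0$ by Lemma 3.5(i). Hence $c(s^*)=c_0$, and $s^*$ is a period. But then $\lambda$ is negative just before $s^*$, as it is just before $0$. This is again a contradiction.

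So $\lambda(s^*)=1$. Rescale the parameter so that $s^*=1$. ■

The function $\lambda(s)$ need not be monotone, and the path may pass through singular points of $\Sigma$. We next show that the probabilities at its end do not depend on how the network was specified.

Let $g$ be holomorphic near $0$ and real on the real axis. A *continuation* of $g$ is a pair of real-analytic functions $(\lambda(s),v(s))$ on $[0,1]$ such that:

- $\lambda(0)=0$, $\lambda(1)=1$, and $0<\lambda(s)<1$ for $0<s<1$;
- $v(s)=g(\lambda(s))$ for small $s$.

**Lemma 3.7:** *If $g$ is algebraic, then all its continuations have the same final value $v(1)$.*

**Proof:** The Zariski closure of the graph of $g$ is an irreducible plane curve $D$, invariant under conjugation. Let $\gamma$ be the lift of $z\mapsto(z,g(z))$ to $\tilde D$. By uniqueness of lifts, $\gamma$ commutes with conjugation, so it sends real points into $\tilde D(\mathbb R)$.

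Let $J$ be the connected component of $\{c\in\tilde D(\mathbb R):0<\lambda(c)<1\}$ that contains $\gamma(z)$ for small $z>0$. It is a connected open subset of a circle and omits $\gamma(0)$. It therefore has at most two boundary points, one of which is $\gamma(0)$. Note that $J$ depends only on $g$.

A continuation extends holomorphically to a connected, conjugation-invariant neighborhood of $[0,1]$. By the identity theorem it takes values in $D$, so it has a lift $c(s)$. Uniqueness of lifts shows that $c(s)\in\tilde D(\mathbb R)$ for real $s$, and that $c(s)=\gamma(\lambda(s))$ near $0$. Thus $c(s)\in J$ for $0<s<1$. The point $c(1)$ is a boundary point of $J$ at which $\lambda=1$, so it is the boundary point other than $\gamma(0)$. This determines $v(1)$. ■

**Proof of Theorem 3.3:** Choose a specification of $\mathcal N$, take the path of Lemma 3.6, and define

$$\mu_{\mathcal N}=\mu_{1,p(1)}.$$

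For a basic event $E$, put

$$g_E(\lambda)=\Pi_E(\lambda,q(\lambda)),\qquad v_E(s)=\Pi_E(\lambda(s),p(s)).$$

The function $g_E$ is algebraic, since the graph of $q$ lies on the curve $C$. By Lemma 3.5(iv), $g_E(\lambda)=\nu_\lambda(E)$ for small $\lambda>0$. The pair $(\lambda(s),v_E(s))$ is a continuation of $g_E$ with final value $\mu_{\mathcal N}(E)$.

By Lemma 3.7, $\mu_{\mathcal N}(E)$ is determined by the values $\nu_\lambda(E)$ for small $\lambda$. Together with Lemma 3.4, this shows that $\mu_{\mathcal N}$ does not depend on the specification, and it proves (c).

The other parts follow from a *transfer principle*. Let $Q$ be a polynomial such that

$$Q(\lambda,\nu_\lambda(E_1),\dots,\nu_\lambda(E_k))=0\quad\text{for all small }\lambda>0.$$

Then the analytic function $Q(\lambda(s),v_{E_1}(s),\dots,v_{E_k}(s))$ vanishes for small $s>0$, and hence on all of $[0,1]$. At $s=1$ this gives

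$$Q(1,\mu_{\mathcal N}(E_1),\dots,\mu_{\mathcal N}(E_k))=0.$$

For (a), equation (1) with $CPF_X^\lambda$ in place of $CPF_X$ holds in every truncation containing $X$ and $\mathbf W$. It passes to $\nu_\lambda$ by Lemma 3.4, and the transfer principle gives (1) for $\mu_{\mathcal N}$.

For (b), a structural constraint vanishes on all sufficiently large truncations, hence on $\nu_\lambda$, and hence on $\mu_{\mathcal N}$. Independence of two possibly infinite sets, given a finite $\mathbf Z$, follows from that of their finite subsets.

For (d), give a separate type to each object on the paths from the top to the variables of $\mathbf M$. This shows that $\mathcal N'$ is recursive. Place $\mathcal N$ and $\mathcal N'$ in two slots of a new top type, and truncate the two halves in the same way, keeping the variables of $\mathbf w$. The identity in (d), with noisy CPFs, holds for these truncations. Indeed, both sides equal

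$$\prod_{X\in\mathbf M}CPF^\lambda_X(\mathbf w)\,CPF'^{\,\lambda}_X(\mathbf w)\;\sum_{\mathbf y}\prod_{X\notin\mathbf M}CPF^\lambda_X(\mathbf w,\mathbf y),$$

where the last product runs over one truncated half and $\mathbf y$ assigns its remaining variables. Pass to the limit and apply the transfer principle in the combined network. By (c), the marginals of its canonical model on the two halves are $\mu_{\mathcal N}$ and $\mu_{\mathcal N'}$. ■

The argument needs an analytic path, as the next example shows.

**Example 3.8:** Let each bit be the majority of three parent bits in a ternary tree, as in Aldous and Bandyopadhyay (2005, Example 13). Writing the probability of a 1 as $1/2+y$, the fixed-point equation is $y=\lambda(3y/2-2y^3)$. The line $y=0$ meets a second curve at $\lambda=2/3$. A merely continuous path could turn there and end at the all-0 or all-1 model, breaking the symmetry between the two values. The analytic path stays on $y=0$. ■

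## 4 Inference

The anytime algorithm of Pfeffer and Koller produces successive approximations to a query, and Example 3.2 shows that its point estimates need not converge. For the canonical model, one finite computation makes all finite queries exactly answerable.

**Theorem 4.1:** *Given a specification of a recursive network $\mathcal N$ with rational CPFs, one can compute a real algebraic number field that contains $\mu_{\mathcal N}(E)$ for every basic event $E$. After preprocessing, $\mu_{\mathcal N}(E)$ can be computed exactly with $O(|T|)$ operations in this field, where $T$ is any prefix containing the variables of $E$. The implied constant depends only on the specification.*

**Proof:** Reachability from ports to local variables can be computed by iteration. Start with no paths through slots, and repeatedly add the paths implied by the parents, the bindings, and the paths already found. A second finite iteration gives the sets $R_\tau$, and hence the map $F$, whose coefficients are rational.

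The point $(0,p_0)$ is rational and lies on only one component of $\Sigma$. That component $C$ is therefore defined over $\mathbb Q$, and primary decomposition finds it (Gianni, Trager, & Zacharias 1988). Its affine normalization, which is $\tilde C$ with the poles removed, is also computable over $\mathbb Q$ (de Jong 1998).

The real points of this normalization with $0<\lambda<1$ form a semialgebraic set. The open arc traversed in Lemma 3.6 is its unique connected component whose closure contains $c_0$. The end of the arc is the only point of that closure with $\lambda=1$. Connected components, closures and algebraic sample points of semialgebraic sets defined over $\mathbb Q$ are computable (Basu, Pollack, & Roy 2006). So $p(1)$ has computable algebraic coordinates, and every $\mu_{\mathcal N}(E)=\Pi_E(1,p(1))$ lies in $\mathbb Q(p(1))$.

To evaluate this number, associate a random pair with each object $o$ of $T$ or its frontier. The first entry is the response of $o$. The second is a Boolean function of the port values of $o$, which says whether the resulting values in the subtree of $o$ agree with $E$. At the frontier, the response is drawn from $p(1)$ and the Boolean function is always true.

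The pair of an object in $T$ is determined by its tables and the pairs of its slots, and these are independent. There are boundedly many possible pairs, so their distributions can be computed from the frontier upward with boundedly many operations per object. The top object has no ports, and its second entry is the indicator of $E$. ■

Conditioning on finite evidence of positive probability takes two such evaluations and a division. If the network has only one model, the algorithm returns the probabilities of that model.

We make no claim that the preprocessing is efficient. The number of responses alone can be doubly exponential in the number of ports.

## 5 Stronger Requirements and More Expressive Languages

Markov properties of infinite random fields can fail when the conditioning set is infinite (Israel 1986; see also Montague & Rajaratnam 2018). In our setting, no way of selecting a model can avoid this, even in the basic language.

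**Proposition 5.1:** *There is a KB with one class and no inverse statements that has exactly one model, in which two variables are dependent given an infinite set that d-separates them.*

**Proof:** The construction uses a one-time pad to hand a secret bit down from the infinite past. The complex attributes are **Mother** and **Father**, and there are five simple attributes.

- $A$ is a fair bit with no parents.
- **Pick** is a fair choice, with no parents, of one of the two relatives. Call that relative the *pad* and the other the *check*.
- **Test** equals the check's $B$. Its parents are **Pick** and the two relatives' $B$.
- **Msg** equals $(0,A\oplus\text{pad}.A)$ if **Test** equals the check's $A$, and equals $(1,A)$ otherwise. Its parents are $A$, **Pick**, **Test** and the two relatives' $A$.
- $B$ equals $b\oplus\text{pad}.B$ if **Msg** is $(0,b)$, and equals $b$ if **Msg** is $(1,b)$. Its parents are **Msg**, **Pick** and the two relatives' $B$.

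Call an entity *wrong* if $A\ne B$. By the definitions, an entity is wrong exactly when its pad is wrong and its check is not.

Take any model and condition on the values of $A$ and $B$ at depth $n$. By (1), the picks at smaller depths remain independent and fair. At such depths the two relatives of an entity are wrong independently, say with probabilities $e_1$ and $e_2$. The entity is then wrong with probability

$$(e_1+e_2)/2-e_1e_2.$$

At depth $n-1$ this is at most $1/2$. The expression is nondecreasing in each argument on $[0,1/2]^2$, so a bound $e\le1/2$ at one depth gives the bound $e-e^2$ at the next smaller depth. These iterates tend to 0. Letting $n\to\infty$ shows that almost surely no entity is wrong.

Thus $B=A$ everywhere, **Test** is the check's $A$, and **Msg** is $(0,A\oplus\text{pad}.A)$. All variables are functions of the bits $A$ and the picks, which are independent and fair by (1). So there is at most one model, and Theorem 3.3 supplies one.

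Let $\mathbf Z$ consist of all **Pick**, **Test** and **Msg** variables. On a path that is active given $\mathbf Z$, every member of $\mathbf Z$ is a collider, so no two of them are adjacent. No edge joins an $A$ variable to a $B$ variable, and no member of $\mathbf Z$ has parents of both kinds. Hence $\mathbf Z$ d-separates the top entity's $A$ from its $B$.

Now flip $A$ and $B$ at the top entity, at its pad, at the pad of its pad, and so on. This preserves the measure and every variable in $\mathbf Z$. Given $\mathbf Z$, the top entity's $A$ is therefore still a fair bit. Since it equals the top entity's $B$, the two are dependent. ■

Continuity in the parameters cannot be required either. Consider a binary chain that copies its previous value, except that it resets to 0 with probability $\varepsilon>0$. Its only model is all 0. If it resets to 1, its only model is all 1. The two KBs have the same limit as $\varepsilon\to0$.

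Pfeffer and Koller also allow objects to be passed as arguments, which makes their language Turing complete and goes beyond Definition 2.1. Parts (a) and (b) on their own extend to arbitrary networks by routine compactness. One takes a subsequence of noiseless truncations that converges on every basic event, and all the relevant equations pass to the limit. Example 3.2 shows that this argument does not give (c). We do not know whether (c) can be achieved for arbitrary networks. Computability cannot be.

**Example 5.2:** For $e,n\ge0$, let the binary variable $X_{e,n}$ equal $b$ if Turing machine $e$, run on empty input, halts at step $n$ with output $b\in\{0,1\}$. Otherwise let it copy $X_{e,n+1}$. The graph and the CPFs are computable. In every model, $X_{e,0}=b$ almost surely whenever machine $e$ outputs $b$. Approximating $\mu(X_{e,0}=1)$ within $1/3$ would therefore separate the machines that output 0 from those that output 1. These sets are computably inseparable, so no model is computable. ■

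## 6 Conclusions and Future Work

Every recursive network, and in particular every acyclic KB with inverse statements, has a canonical model. It respects d-separation by finite sets, all symmetries, restriction to ancestors, and finite interventions. For rational parameters its finite marginals can be computed exactly. Normality plays no part in these results.

Three questions remain. Do properties (a)–(c) remain jointly achievable when objects can be passed as arguments? Our selection uses uniform noise, and we have not shown that (a)–(d) determine it; is there a natural further condition that does? Finally, what is the complexity of computing the canonical model, and when can its path be followed efficiently by numerical methods?

## References

Aldous, D., and Bandyopadhyay, A. 2005. A survey of max-type recursive distributional equations. *Annals of Applied Probability* 15(2):1047–1110.

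Balke, A., and Pearl, J. 1994. Counterfactual probabilities: Computational methods, bounds and applications. In *Proc. UAI*.

Basu, S.; Pollack, R.; and Roy, M.-F. 2006. *Algorithms in Real Algebraic Geometry*. Springer, 2nd edition.

de Jong, T. 1998. An algorithm for computing the integral closure. *Journal of Symbolic Computation* 26(3):273–277.

Deveaux, V., and Fernández, R. 2010. Partially ordered models. *Journal of Statistical Physics* 141:476–516.

Gianni, P.; Trager, B.; and Zacharias, G. 1988. Gröbner bases and primary decomposition of polynomial ideals. *Journal of Symbolic Computation* 6:149–167.

Griffiths, P. 1989. *Introduction to Algebraic Curves*. American Mathematical Society.

Gross, B., and Harris, J. 1981. Real algebraic curves. *Annales Scientifiques de l'École Normale Supérieure* 14(2):157–182.

Israel, R. 1986. Some examples concerning the global Markov property. *Communications in Mathematical Physics* 105:669–673.

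Knoll, C.; Weller, A.; and Pernkopf, F. 2023. Self-guided belief propagation: A homotopy continuation method. *IEEE Transactions on Pattern Analysis and Machine Intelligence*. arXiv:1812.01339.

Koller, D., and Pfeffer, A. 1997. Object-oriented Bayesian networks. In *Proc. UAI*.

Laskey, K. 2008. MEBN: A language for first-order Bayesian knowledge bases. *Artificial Intelligence* 172:140–178.

McKelvey, R., and Palfrey, T. 1995. Quantal response equilibria for normal form games. *Games and Economic Behavior* 10:6–38.

Milch, B.; Marthi, B.; Sontag, D.; Russell, S.; Ong, D.; and Kolobov, A. 2005. Approximate inference for infinite contingent Bayesian networks. In *Proc. AISTATS*.

Montague, D., and Rajaratnam, B. 2018. Graphical Markov models for infinitely many variables. *Transactions of the American Mathematical Society*. arXiv:1501.07878.

Pfeffer, A., and Koller, D. 2000. Semantics and inference for recursive probability models. In *Proc. AAAI*.

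Schanuel, S.; Simon, L.; and Zame, W. 1991. The algebraic geometry of games and the tracing procedure. In *Game Equilibrium Models II*. Springer.

Singla, P., and Domingos, P. 2007. Markov logic in infinite domains. In *Proc. UAI*.
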